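# Tight Conditional Bounds for Approximating Reusable Information Elicitation Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract**

A buyer pays a seller for a report and checks the report against a noisy outcome. The seller also holds one of $n$ possible secrets, which it does not reveal. Zohar and Rosenschein proved that it is NP-hard to approximate, within any constant, the payment scheme that is most likely to be truthful for the seller's secret. We determine how well this problem can be approximated.

Under the Exponential Time Hypothesis, or a weaker hypothesis on $k$-Clique, the best ratio achievable in polynomial time is $\Theta(n/\log n)$. The lower bound holds with only three outcomes, even if some scheme works for 99% of the secrets. Assuming only P $\neq$ NP, one cannot efficiently distinguish optimal confidence $1-o(1)$ from optimal confidence at most $n^{-1+\gamma}$, for any fixed $\gamma\in(0,1)$. This holds with three outcomes, and also with two possible reports. Finally, for nondecreasing, efficiently computable ratios $r\to\infty$ with $r=o(n/\log n)$, we give a randomized $r$-approximation that runs in time $\exp((1+\gamma)n/(er))$ times a polynomial in the input length. The constant $1/e$ in the exponent is optimal under the randomized Strong Exponential Time Hypothesis.

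## 1 Introduction

Advice can seldom be checked when it is bought. The buyer can, however, make the fee depend on a later event that the advice helps to predict. If both parties agree on all the probabilities, and different findings lead to different predictions, a scoring rule gives a fee under which honesty pays. Experts usually know more than they are asked to report, and this extra knowledge changes their view of the fee.

Zohar and Rosenschein [1] modeled the extra knowledge as a secret drawn from a known distribution. Often no payment scheme suits every secret, so the designer maximizes the probability of the secrets that it does suit. They called this the design of a *reusable* mechanism, and showed that it is hard. We ask exactly how hard it is, and whether a simple verifying event or a nearly perfect solution makes it easier.

### 1.1 An Example Scenario

A farmer hires an agronomist to diagnose a field. The fee depends on the diagnosis and on whether the harvest turns out poor, average or good. The agronomist privately knows the local climate pattern, which affects what each diagnosis implies about the harvest.

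Suppose some fee table makes honest diagnosis the best policy for 99% of the climate patterns. If harvests have two grades, the farmer can efficiently find a table that works for 98% of them. With three grades, under a standard complexity assumption, the best guarantee of an efficient method is of the order of $\log n$ patterns out of $n$.

### 1.2 Contribution

Let $n$ be the number of secrets, $N$ the input length, and $\theta^*$ the optimal confidence.

1. **The polynomial-time threshold.** Assume the hypothesis on $k$-Clique stated in Section 2.2, which follows from the Exponential Time Hypothesis (ETH). Then no polynomial-time algorithm has ratio $o(n/\log n)$, even with three outcomes. This matches a known partitioning method. More precisely, if $\theta^*\ge1-\varepsilon$ is promised, for an efficiently computable $\varepsilon$ with $n^{-o(1)}\le\varepsilon\le1/4$, the best confidence guaranteed in polynomial time is $\Theta(\log n/(\varepsilon n))$ (Propositions 2 and 5).

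2. **NP-hardness for nearly perfect instances.** For every $\gamma\in(0,1)$ it is NP-hard to distinguish $\theta^*\ge1-o(1)$ from $\theta^*\le n^{-1+\gamma}$. This holds with three outcomes and many reports, and also with two reports and many outcomes (Proposition 3). It strengthens the hardness result of [1] without any additional assumption.

3. **The exact exponent beyond polynomial time.** For nondecreasing, efficiently computable $r\to\infty$ with $r=o(n/\log n)$, and every $\gamma\in(0,1)$, ratio $r$ is achievable in randomized time $\exp((1+\gamma)n/(er))N^{O(1)}$. Under the randomized Strong ETH, $1+\gamma$ cannot be replaced by $1-\gamma$, even with three outcomes (Propositions 4 and 6).

The main new tool is a planar construction that makes truth-telling constraints with three outcomes evaluate any monotone AND-OR-AND-OR formula.

### 1.3 Structure of the paper

Section 2 discusses earlier work and states the results we use. Section 3 gives the model and its geometry. Section 4 states the lower bounds, Section 5 gives the matching algorithms, and Section 6 concludes. The reductions are proved in the appendices.

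## 2 Background

### 2.1 Related Work

The reduction in [1] turns a graph into a design problem with one secret per vertex, and with two reports and two outcomes per edge. It preserves the value of Independent Set, so the strongest earlier lower bounds that we know of are inherited from that problem. Ratio $n^{1-\gamma}$ is NP-hard [2, 3]. Ratio $n/2^{(\log n)^{3/4+\gamma}}$ is impossible in polynomial time unless NP has randomized quasi-polynomial algorithms [4]. Under randomized ETH, a large ratio $r$ requires time $2^{n^{1-\gamma}/r^{1+\gamma}}$ [5].

That reduction cannot give our bounds. Independent Set has an $O(n/\log^2n)$-approximation [6], and an independent set of density $1-2\varepsilon$ is easy to find when one of density $1-\varepsilon$ exists [7].

Halldórsson [8] gave an $O(n/\log n)$-approximation for hereditary subset problems, which include ours. Algorithm 1 is his method, preceded by a bundling step. An $n/\log n$ barrier is known for XOS maximization in an oracle model [9]. Esmer et al. [10] found the optimal running time of random sampling for subset minimization, also in an oracle model, and Algorithm 2 is in that spirit. Our lower bounds concern explicitly given inputs.

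For systems of linear equations over the rationals, Feige and Reichman [11] proved hardness $n^{1-\gamma}$ under randomized reductions. Guruswami and Raghavendra [12] proved a gap of $1-\varepsilon$ against $\varepsilon$ for constant $\varepsilon$. Our reduction for two reports takes from the first paper the idea of merging equations by linear combinations, and from the second the replacement of an equation by two inequalities.

Lemma 4 adapts Marx's hashing construction for monotone circuits [13]. Guruswami, Lin, Ren and Zheng [14] showed that this construction gives polynomial gaps for each fixed value of the parameter. Amplifying a gap with dispersers follows Zuckerman [3].

The link between elicitation and power diagrams is known [15, 16]. The necessary condition in Lemma 1 is the observation behind Edelsbrunner's acyclicity theorem [17].

### 2.2 Complexity Assumptions

We use the following hypothesis.

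**(H)** There is no constant $c$ such that, for every fixed $k$, the $k$-Clique problem on $m$-vertex graphs has an $O(m^c)$-time algorithm.

This is the version of FPT $\ne$ W[1] in which the algorithm may depend on $k$. It follows from ETH by the standard reduction that splits a sparse instance into $k$ groups [18, 19].

The Strong ETH (SETH) says that for every $\gamma>0$ there is a $d$ such that $d$-SAT on $\nu$ variables cannot be decided in time $O(2^{(1-\gamma)\nu})$. *Randomized SETH* says the same of bounded-error algorithms.

### 2.3 Extractors and Monotone Formulas

We rely on three published results. Throughout, $\log$ has base 2.

**Fact 1** (Zuckerman [3]). *For every $\delta\in(0,1)$ and all large $\ell$ there is a map $\mathrm{Ext}:\{0,1\}^\ell\times[D]\to\{0,1\}^{\ell'}$, computable in time polynomial in $\ell$, with $D=O(\ell)$ and $\ell'\ge\delta\ell/2$, that has the following property. If $y$ is uniform on a set of size at least $2^{\delta\ell}$, and $j\in[D]$ is uniform and independent of $y$, then $\mathrm{Ext}(y,j)$ is within statistical distance $1/10$ of uniform.*

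**Fact 2** (Dinur and Safra [20]). *Fix $\gamma\in(0,1)$. Given a monotone AND-OR-AND formula of size $R$ and a positive integer $w\le R$, it is NP-hard to distinguish the following cases: some satisfying assignment has at most $w$ true variables, or every satisfying assignment has more than $w\,2^{(\log R)^{1-\gamma}}$.*

**Fact 3** (Cygan et al. [21]). *Under SETH, for every $\gamma>0$ there is a $d$ such that Hitting Set, with $n$ elements and sets of size at most $d$, cannot be solved in time $O(2^{(1-\gamma)n})$.*

## 3 The Partial Revelation Scenario

We use the model of [1]. There are finite sets $\Omega$ of outcomes, $X$ of reports and $S$ of secrets, with $|X|\ge2$ and $|S|=n$. The input lists rational probabilities $p_{\omega,x,s}$ and the seller's cost $c_{\rm eff}$ of learning $x$. We write $p_s>0$ for the probability of $s$, and $\vec p_{x,s}=(p_{\omega,x,s})_{\omega\in\Omega}$. A payment scheme assigns a vector $\vec u_x\in\mathbb R^\Omega$ to each report.

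### 3.1 The Requirements from the Mechanism

A scheme is *proper for $s$* if it meets three conditions.

1. **Truth Telling.** For all $x\ne x'$,
$$\vec p_{x,s}\cdot(\vec u_x-\vec u_{x'})>0.\tag{1}$$
2. **Individual Rationality.** $\sum_x\vec p_{x,s}\cdot\vec u_x>c_{\rm eff}\,p_s$.
3. **Investment.** For all $x'$, $\ \sum_x\vec p_{x,s}\cdot(\vec u_x-\vec u_{x'})>c_{\rm eff}\,p_s$.

The *confidence* of a scheme is the total probability of the secrets for which it is proper. Its maximum is $\theta^*$, and an *$r$-approximation* returns a scheme of confidence at least $\theta^*/r$.

Call $I\subseteq S$ *feasible* if one scheme satisfies (1) for every $s\in I$. As observed in [1], the other conditions can then be met too. By (1), the left sides of the investment constraints are positive, so scaling the payments satisfies them. Adding a large constant to every payment then gives individual rationality. Hence
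$$\theta^*=\max\{\Pr(I): I\text{ is feasible}\}.$$
Subsets of feasible sets are feasible. Linear programming tests feasibility, and finds the payments, in time $N^{O(1)}$.

### 3.2 A Geometric Interpretation

A finite set of points labeled by elements of $X$ is *separable* if there are affine functions $(f_x)_{x\in X}$ such that $f_x(q)>f_{x'}(q)$ whenever $q$ has label $x$ and $x'\ne x$.

Identify $\Omega$ with the vertices of a simplex. When $\vec p_{x,s}\neq0$, let $q_{x,s}$ be the point whose barycentric coordinates are proportional to $\vec p_{x,s}$, and give it the label $x$. Let $f_x$ be the affine function whose values at the vertices are the entries of $\vec u_x$. Then (1) reads $f_x(q_{x,s})>f_{x'}(q_{x,s})$. Thus each secret places one point of each label, and $I$ is feasible exactly when the points placed by its members are separable.

Conversely, any rational points $q_{x,s}$ in the plane, together with any rational distribution $(p_s)$, define an instance with $|\Omega|=3$. Enclose the points in a triangle, and let $\vec p_{x,s}$ be $p_s/|X|$ times the barycentric coordinates of $q_{x,s}$.

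### 3.3 Verifiers with Two Outcomes

***Proposition* 1.** *Let $|\Omega|=2$. If $\theta^*\ge1-\varepsilon$, confidence at least $1-2\varepsilon$ can be achieved in polynomial time. For equiprobable secrets there is a polynomial-time $O(n/\log^2n)$-approximation.*

*Proof.* Discard the secrets that are infeasible by themselves. Labeled points on a line are separable exactly when the intervals spanned by different labels are disjoint. Necessity follows from convexity. For sufficiency, take lines of increasing slope, with consecutive lines crossing between consecutive intervals.

Suppose every pair of secrets in $I$ is feasible. For $x\neq x'$, all $s\in I$ then agree on the order of $q_{x,s}$ and $q_{x',s}$. If $x$ comes first, feasibility of $\{s,s'\}$ gives $q_{x,s}<q_{x',s'}$ for all $s,s'\in I$. So $I$ is feasible.

The feasible sets are therefore the independent sets of a graph. The claims follow from the 2-approximation for weighted Vertex Cover [7] and the $O(n/\log^2 n)$-approximation for Independent Set [6]. □

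## 4 Complexity of Reusable Mechanism Design

Our main result shows that both conclusions of Proposition 1 fail once there is a third outcome.

***Proposition* 2.** *Assume (H). Let $\varepsilon=\varepsilon(n)$ be a polynomial-time computable rational with $n^{-o(1)}\le\varepsilon\le1/4$, and let $g(n)\to\infty$. No polynomial-time algorithm achieves confidence*
$$g(n)\,\frac{\log n}{\varepsilon n}$$
*on all instances with $n$ large, $|\Omega|=3$, equiprobable secrets and $\theta^*\ge1-\varepsilon$. In particular, there is no polynomial-time $o(n/\log n)$-approximation.*

The proof has three steps. First, each secret is allowed to veto some variables of a monotone formula, and we place points in the plane so that feasibility tests whether the remaining variables satisfy the formula. Second, we choose a formula that is satisfied by a clique, and by no small set of vertices if there is no clique. Third, we choose vetoes so that each vertex is spared by almost all secrets, while any $O(\log n/\varepsilon)$ secrets together spare only a small set. The details are in Appendices A and B.

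An $(n/\log^2n)$-approximation takes only quasi-polynomial time by partitioning, so one does not expect an NP-hardness proof of this threshold. Under P $\ne$ NP alone we have the following bound, proved in Appendix C.

***Proposition* 3.** *For every $\gamma\in(0,1)$ it is NP-hard to distinguish*
$$\theta^*\ge1-2^{-(\log n)^{1-\gamma}}\qquad\text{from}\qquad\theta^*\le n^{-1+\gamma}.$$
*This holds for equiprobable secrets with $|\Omega|=3$, and also for equiprobable secrets with $|X|=2$.*

Call a ratio $r=r(n)$ *admissible* if it is rational, nondecreasing and polynomial-time computable, and $1\le r=o(n/\log n)$.

***Proposition* 4.** *Fix $\gamma\in(0,1)$ and restrict the problem to $|\Omega|=3$.*

*(a) Under randomized SETH, for every admissible $r$, no bounded-error $r$-approximation runs in time $\exp((1-\gamma)n/(er))N^{O(1)}$, even for equiprobable secrets.*

*(b) Under SETH, no exact algorithm runs in time $2^{(1-\gamma)n}N^{O(1)}$.*

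Part (b) shows that the base of the $2^nN^{O(1)}$ algorithm of [1] is optimal under SETH. In the instances for part (a), the number of reports may be superpolynomial in $n$. In all our other reductions the whole instance has size polynomial in $n$. The proof is in Appendix D.

## 5 Finding Reusable Mechanisms

We now give algorithms that meet the lower bounds. Both allow arbitrary $\Omega$, $X$ and probabilities $p_s$. In the analysis, $I^*$ is an optimal feasible set.

### 5.1 Partitioning the Secrets

**Algorithm 1 [Partition]:** The input includes a partition of $S$ into $B$ bundles, and an integer $b$.

1. Divide the bundles into $\lceil B/b\rceil$ blocks of at most $b$ bundles.
2. In each block, test every union of bundles for feasibility.
3. Return a scheme for the most probable feasible union.

***Proposition* 5.** *For every constant $c\geq 1$, the following confidence levels can be achieved in polynomial time for all large $n$:*

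*(a) $\theta^*\cdot c\log n/n$;*

*(b) $c\log n/(\varepsilon n)$, given a rational $\varepsilon\in[n^{-1/3},1/4]$ with $\theta^*\ge1-\varepsilon$.*

*Proof.* Take $b=\lceil20c\log n\rceil$, so that Algorithm 1 runs in polynomial time. If the bundles contained in $I^*$ have total probability $W$, it achieves confidence at least $W/\lceil B/b\rceil$. Singleton bundles give (a), which is the bound of [8].

For (b), a secret with $p_s>\varepsilon$ must belong to $I^*$. It is then feasible by itself, and it suffices because $\varepsilon^2n\ge n^{1/3}$. So assume that every $p_s\le\varepsilon$. Sort the secrets by probability and cut the list into bundles of size $a=\lfloor1/(4\varepsilon)\rfloor\geq 1/(8\varepsilon)$, the last possibly smaller.

A bundle that contains some $s\notin I^*$ has probability at most $a(p_s+\Delta)$, where $\Delta$ is the difference between its largest and smallest probabilities. These differences sum to at most $\varepsilon$, and so do the probabilities of the secrets outside $I^*$. Hence $W\ge1-2a\varepsilon\ge1/2$. Since $B\le8\varepsilon n+1$, we have $\lceil B/b\rceil\le10\varepsilon n/b$ for large $n$. The confidence is therefore at least $b/(20\varepsilon n)$. □

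### 5.2 Sampling the Secrets

Partitioning gives ratio $r$ in time roughly $2^{n/r}$. For growing $r$, sampling lowers the base from 2 to $e^{1/e}<1.445$.

**Algorithm 2 [Sampling]:** Fix a rational $\eta\in(0,1]$ and put $\mu=(1+\eta)/r$.

1. Repeat $\lceil(4r/\eta)\exp((1/e+2\eta)\mu n)\rceil$ times:
   (a) Form a set by including each secret independently with probability $\mu/e$.
   (b) Test the set for feasibility.
2. Return a scheme for the most probable feasible set found, or any scheme if none was found.

Rounding $\mu/e$ to a dyadic rational within a factor $1\pm1/n$ changes the probability of each set by a bounded factor. A bounded factor more repetitions makes up for this, so we ignore it.

***Proposition* 6.** *Let $r$ be admissible with $r\to\infty$, and let $\gamma>0$. For small enough $\eta$ and all large $n$, Algorithm 2 returns an $r$-approximation with probability at least $2/3$, in time $\exp((1+\gamma)n/(er))N^{O(1)}$.*

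*Proof.* The time bound holds once $(1+\eta)(1+2e\eta)\le1+\gamma$. Let $P$ be the distribution of one sampled set. Let $Q$ be the distribution that includes each member of $I^*$ independently with probability $\mu$, and includes nothing else. Put $a=|I^*|$. Call $T\subseteq I^*$ *good* if $\Pr(T)\ge\theta^*/r$ and $|T|\le\mu a+\eta\mu n$.

Under $Q$, the quantity $\Pr(T)/\theta^*$ lies in $[0,1]$ and has mean $\mu$. It is therefore at least $1/r$ with probability at least $\mu-1/r=\eta/r$. By the Chernoff bound, the size condition fails with probability at most $\exp(-\eta^2\mu n/3)=n^{-\omega(1)}$. So the good sets have $Q$-probability at least $\eta/(2r)$.

For a good set $T$,
$$\frac{P(T)}{Q(T)}=e^{-|T|}\frac{(1-\mu/e)^{n-|T|}}{(1-\mu)^{a-|T|}}\ge(1-\mu/e)^n\,e^{-|T|+\mu a-\mu|T|}\ge(1-\mu/e)^n\,e^{-\eta\mu n-2\mu^2n}.$$
Since $\mu\to0$, this is at least $\exp(-(1/e+2\eta)\mu n)$ for large $n$. Some trial thus draws a good set with probability at least $1-e^{-2}$. Good sets are feasible. □

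## 6 Conclusions

Under (H), the polynomial-time approximability of reusable mechanism design is $\Theta(n/\log n)$. Under randomized SETH, we have also found the optimal exponent of the running time for every admissible ratio that tends to infinity. Three outcomes suffice for both lower bounds, whereas with two outcomes all conflicts between secrets are pairwise.

We have not determined the exact threshold for two reports, which lies between $n^{1-\gamma}$ and $O(n/\log n)$ if P $\ne$ NP. We also leave open the optimal running time for a fixed ratio $r>1$, and we have not treated the single-use mechanisms of [1].

## A Encoding Formulas with Three Outcomes

A *formula* over a set $Y$ of variables has the form
$$\Phi=\bigwedge_h\Psi_h,\qquad\Psi_h=\bigvee_z\bigwedge_bC_{h,z,b}.$$
Each *clause* $C_{h,z,b}$ is a disjunction of variables. A clause may be empty, in which case it is false. Every other gate has at least one input. The conjunctions $\bigwedge_bC_{h,z,b}$ are the *terms*, and $|\Phi|$ counts gates and leaves. A set $A\subseteq Y$ *satisfies* $\Phi$ if making exactly those variables true does so.

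Each secret $s$ will *veto* a set $K_s\subseteq Y$. We write
$$A(I)=Y\setminus\bigcup_{s\in I}K_s.$$

### A.1 Rings

For $L\ge3$, let $v_t$, $t\in\mathbb Z_L$, be the vertices in cyclic order of a convex polygon with the origin in its interior. We take the points $(t,t^2)$, $0\le t<L$, translated so that their average is the origin.

The labels are the pairs $(t,i)$ with $i\in\{1,2,3\}$. We call $t$ the *layer* and $i$ the *track*. A *ring* is given by one word $W_t$ for each $t$. The entries of $W_t$ are distinct labels from layers $t-1$ and $t$, and possibly blanks. If label $x$ is in position $j$ of $W_t$, the ring has a point with label $x$ at $v_t/j$.

**Lemma 1.** *A ring is separable if and only if some real function $\varphi$ on the labels increases strictly along every word, ignoring blanks.*

*Proof.* For an affine function $f$,
$$j\,f(v_t/j)=j\,f(0)+\big(f(v_t)-f(0)\big).\tag{2}$$
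Suppose $(f_x)$ separates the ring, and $x,x'$ occupy positions $j<j'$ of a word. For $f=f_{x'}-f_x$, expression (2) is negative at $j$ and positive at $j'$. Hence $f(0)>0$, and $\varphi(x)=f_x(0)$ is as required.

Conversely, let $\varphi$ be given. For each $t$, choose intercepts $c_{t,x}$ for the six labels of layers $t-1$ and $t$ so that, among the lines $\lambda\mapsto\varphi(x)\lambda+c_{t,x}$, the line of the label in position $j$ of $W_t$ is strictly highest at $\lambda=j$. To do so, make the lines of consecutive labels cross halfway between their positions, which works because their slopes increase. Give very negative intercepts to the labels absent from $W_t$.

The vectors $v_t$ and $v_{t+1}$ are linearly independent. For $x$ in layer $t$, let $\ell_x$ be the linear function with $\ell_x(v_t)=c_{t,x}$ and $\ell_x(v_{t+1})=c_{t+1,x}$. Let $g_t$ be the linear function equal to 1 at $v_t$ and $v_{t+1}$. It is less than 1 at every other vertex. Put
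$$f_x=\varphi(x)+\ell_x+Mg_t.$$
For a label $x$ of layer $t-1$ or $t$, we get $jf_x(v_t/j)=\varphi(x)j+c_{t,x}+M$. For every other label the coefficient of $M$ is less than 1. So these functions separate the ring when $M$ is large. □

### A.2 A Ring for Each Conjunct

Fix a conjunct $\Psi$ of $\Phi$. By repeating a clause, assume that each term has at least two clauses. List the layers term by term. A term begins with an *open* layer. Each of its clauses then contributes a layer *test*$(y)$ for each of its variables $y$, followed by one *shift* layer. The list is closed cyclically.

In $W_t$, write $i$ for the label $(t-1,i)$ and $i'$ for $(t,i)$. The word is determined by the type of layer $t$:

| Type of layer $t$ | Word $W_t$ |
|---|---|
| open | $1\ \ 2'\ \ 3'\ \ 2\ \ 3$ |
| test$(y)$ | $1\ \ 1'\ \ 2\ \ 2'\ \ 3\ \ 3'$ |
| shift | $1\ \ 2\ \ 1'\ \ 3\ \ 2'\ \ 3'$ |

For $A\subseteq Y$, let $\mathcal R_\Psi(A)$ be this ring with $2'$ replaced by a blank in every word test$(y)$ with $y\in A$.

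Informally, track 3 carries the value that enters a term. Track 2 tries to carry it across one clause at a time, and succeeds if the clause is false. Track 1 passes it on to the next term if some attempt succeeded.

**Lemma 2.** *The ring $\mathcal R_\Psi(A)$ is separable if and only if $A$ satisfies $\Psi$.*

*Proof.* We use Lemma 1, and call $\varphi(t,i)$ the value of track $i$ in layer $t$.

1. **If $A$ does not satisfy $\Psi$, no function $\varphi$ exists.**

   Suppose one does. Fix a term, and let $\alpha$ be the value of track 1 in the layer just before it. In the open layer, tracks 2 and 3 exceed $\alpha$. Track 3 increases at tests and shifts, so it exceeds $\alpha$ throughout the term. Since $3$ precedes $2'$ in a shift word, track 2 exceeds $\alpha$ just before the layers of each clause begin.

   Some clause of the term has no variable in $A$. Its test words have no blanks, so track 2 increases through them. At its shift, $2$ precedes $1'$, so track 1 now exceeds $\alpha$. Track 1 increases at all later tests and shifts of the term.

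   Thus track 1 is larger at the end of every term than at the end of the preceding term. This is impossible around a cycle.

2. **If $A$ satisfies $\Psi$, a function $\varphi$ exists.**

   Number the layers $0,\dots,L-1$ so that layer 0 is open and a satisfied term comes last. For the moment, use the words without blanks. Choose $\varphi(0,1)<\varphi(0,2)<\varphi(0,3)$. For $t=1,\dots,L-1$ in turn, choose $\varphi(t,1)<\varphi(t,2)<\varphi(t,3)$ so that $W_t$ increases. This is possible because every word lists its unprimed labels in track order, and its primed labels in track order.

   In each term, the final value of track 1 exceeds the initial value of track 3. Indeed, the first shift puts track 2 above the previous value of track 3, the second shift puts track 1 above the previous value of track 2, and all tracks increase within the term. The next open word puts track 3 above that final value. It follows that $\varphi(0,3)<\varphi(L-1,1)<\varphi(L-1,2)$. So $W_0$ increases from its second entry onward, and only its first entry $(L-1,1)$ is too large.

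   In each clause of the last term, select a layer test$(y)$ with $y\in A$. Call the following labels *low*: track 1 in every layer of the last term, and track 2 from each selected layer through the last test layer of its clause. The low labels in the words of $\mathcal R_\Psi(A)$ are:

   - $1,1'$ in a selected test word, where $2'$ is blank, and in the earlier test words of its clause;
   - $1,1',2,2'$ in the later test words of that clause, unless $2'$ is blank;
   - $1,2,1'$ in a shift word of the last term;
   - the first entry of $W_0$.

   There are no others. In every word, then, the low labels form an initial segment. Subtract the same large constant from $\varphi$ on all low labels. The words $W_1,\dots,W_{L-1}$ remain increasing, and $W_0$ becomes increasing. □

### A.3 Assigning the Points to Secrets

**Lemma 3.** *Given a formula $\Phi$, veto sets $K_s$ and a positive rational distribution $(p_s)$, one can construct in polynomial time an instance with $|\Omega|=3$ and this distribution of secrets such that:*

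*(a) if $A(I)$ satisfies $\Phi$, then $I$ is feasible;*

*(b) if $I$ is feasible, $|I|\ge2$ and $a\in I$, then $A(I\setminus\{a\})$ satisfies $\Phi$.*

*Proof.* For each conjunct $\Psi_h$ and each $a\in S$, make a copy $(h,a)$ of the ring $\mathcal R_{\Psi_h}(\emptyset)$ with fresh labels. Let $X$ be the set of all labels. Translate the copies to integer centers $o_1,o_2,\dots$ so far apart that each point is strictly nearest to the center of its own copy.

A set of these points is separable if and only if its part in each copy is separable with respect to the labels of that copy. To combine separating functions, add $M(2o_j\cdot q-\|o_j\|^2)$ to every function of copy $j$, with $M$ large. At a point $q$, this added term is strictly largest for the nearest center.

Every label $(t,i)$ has an *exit point*, given by its occurrence in $W_{t+1}$. Unless it is track 1 of an open layer, it also has an *entry point*, given by its occurrence in $W_t$. For a label $x$ of copy $(h,a)$, define $q_{x,s}$ to be the exit point in each of these cases:

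- $s=a$;
- $x$ has no entry point;
- $x$ is track 2 of a layer test$(y)$ with $y\notin K_s$.

Otherwise, $q_{x,s}$ is the entry point. Section 3.2 turns these points into an instance. It has $O(n|\Phi|)$ reports, and all numbers have polynomial length.

In copy $(h,a)$, the points placed by $I$ belong to $\mathcal R_{\Psi_h}(A(I))$. Lemma 2 therefore gives (a). If $a\in I$ and $|I|\ge2$, these points are exactly those of $\mathcal R_{\Psi_h}(A(I\setminus\{a\}))$. Applying Lemma 2 for every $h$ gives (b). □

## B Computational Hardness at the Threshold $n/\log n$

A *$(k,d,m)$-system*, where $2\le d\le k$, has $k$ variables over an alphabet $\Sigma$ of size $m\ge2$. For every $d$-element set $B\subseteq[k]$ it lists a set $\Gamma_B\subseteq\Sigma^B$ of allowed assignments. A *solution* is an assignment to all $k$ variables whose restriction to every $B$ is allowed.

A *literal* is an element of $[k]\times\Sigma$, and we identify assignments with sets of literals. Suppose that each of $n$ secrets *rejects* some literals. Let $V(I)$ be the set of literals rejected by no member of $I$.

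**Lemma 4.** *There is an absolute constant $c_0$ with the following property. For fixed $k$ and $d$, from a $(k,d,m)$-system and the rejected sets, one can construct in time $O((nm^d)^{c_0})$ an instance with $|\Omega|=3$ and equiprobable secrets such that:*

*(a) if $V(I)$ contains a solution, then $I$ is feasible;*

*(b) if there is no solution, $t\ge1$, and $k|V(T)|^2\le m^{1/k}$ for every set $T$ of $t$ secrets, then every feasible set has size at most $t$.*

*Proof.* Choose a prime $q$ with $m^{1/k}\le q\le2m^{1/k}$. Assign to the symbols $u\in\Sigma$ distinct polynomials $P_u$ over $\mathbb F_q$ of degree less than $k$. Introduce a Boolean variable $y_\sigma$ for each allowed assignment $\sigma$, and let
$$\Phi=\bigwedge_{\xi\in\mathbb F_q}\ \bigvee_{z\in\mathbb F_q^k}\ \bigwedge_B\ \bigvee_{\substack{\sigma\in\Gamma_B:\\P_{\sigma(i)}(\xi)=z_i\ \forall i\in B}}y_\sigma.$$
Its size is $O(q^{k+1}m^d)=O(m^{d+2})$. A secret vetoes $y_\sigma$ if it rejects a literal of $\sigma$. Thus $y_\sigma\in A(I)$ exactly when $\sigma\subseteq V(I)$. Apply Lemma 3.

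If $V(I)$ contains a solution $(u_1,\dots,u_k)$, then for each $\xi$ the term with $z_i=P_{u_i}(\xi)$ is satisfied by $A(I)$. This proves (a).

For (b), suppose a feasible set has $t+1$ members. Removing one gives a set $T$ of size $t$ such that $A(T)$ satisfies $\Phi$. Two distinct polynomials agree at fewer than $k$ points, and $(k-1)\binom{|V(T)|}2<q$. So for some $\xi$, the map $u\mapsto P_u(\xi)$ is injective on the symbols that occur in $V(T)$.

Take a satisfied term $z$ for this $\xi$. For every $B$ it supplies an allowed assignment $\sigma_B\subseteq V(T)$ with $P_{\sigma_B(i)}(\xi)=z_i$ for $i\in B$. By injectivity, these assignments agree wherever they overlap. Their union is a solution, which is a contradiction. □

The rejected sets will come from the following matrix.

**Lemma 5.** *For every $\delta\in(0,1)$ there is a constant $C\ge1$ such that the following holds for every large power of two $n$ and every rational $\beta\in[n^{-\delta/7},1]$. One can construct an $n\times n$ matrix of zeros and ones, in polynomial time with exponent independent of $\delta$, such that:*

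*(a) every row and every column has at most $\beta n$ ones;*

*(b) every submatrix with at least $C\log n/\beta$ rows and at least $n^\delta$ columns contains a one.*

*Proof.* Put $Q=2^{\lfloor\delta\log n/6\rfloor}$ and $\kappa=\lceil\log n/\log Q\rceil=O(1)$. Identify the rows with distinct polynomials over $\mathbb F_Q$ of degree less than $\kappa$. Identify the columns with strings of length $\log n$. Truncating the output in Fact 1 gives a map $\mathrm{Ext}$ into $\mathbb F_Q^3$, with $D=O(\log n)$. We call the elements of $\mathbb F_Q^3$ *keys*.

Choose $J\subseteq\mathbb F_Q$ of size $\lfloor\beta Q/(10D)\rfloor$, and put $\rho=|J|/Q$. Since $\beta Q/D\to\infty$, for large $n$ we have
$$\rho Q\ge2\kappa\qquad\text{and}\qquad\frac\beta{20D}\le\rho\le\frac\beta{10D}.$$
For a key $\sigma=(\xi,a,b)$, let $H_\sigma$ be the set of rows $P$ with $aP(\xi)+b\in J$. Every row lies in $H_\sigma$ for exactly a $\rho$ fraction of the keys.

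Discard a key if $|H_\sigma|>10\rho n$, or if it has more than $10nD/Q^3$ preimages under $\mathrm{Ext}$. By Markov's inequality, at most $2/10$ of the keys are discarded. Put a one in position $(P,y)$ if, for some $j$, the key $\sigma=\mathrm{Ext}(y,j)$ is retained and $P\in H_\sigma$. This takes time $O(n^3)$ once $J$ is chosen.

A column has at most $D\cdot10\rho n$ ones. A row has at most $\rho Q^3\cdot10nD/Q^3$ ones. Both bounds are at most $\beta n$, which proves (a).

For (b), let $T$ be a set of at least $2/\rho$ rows, and let $Z=|T\cap H_\sigma|$ for a uniform key $\sigma$. Two distinct rows agree at $\xi$ with probability at most $\kappa/Q$. When they do not agree, their images under $u\mapsto au+b$ are independent and uniform. So both lie in $H_\sigma$ with probability at most $\rho^2+\rho\kappa/Q\le3\rho^2/2$. Consequently
$$E[Z^2]\le|T|\rho+\tfrac32(|T|\rho)^2\le2E[Z]^2,$$
and Cauchy–Schwarz gives $\Pr(Z>0)\ge1/2$.

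For any set of at least $n^\delta$ columns, the image under $\mathrm{Ext}$ contains at least $9/10$ of the keys. Since $1/2>2/10+1/10$, some retained key in this image has $H_\sigma\cap T\ne\emptyset$. Finally, $2/\rho\le40D/\beta\le C\log n/\beta$ for a suitable $C$. □

*Proof of Proposition 2.* Suppose such an algorithm exists. Fix $k\ge2$, and take a graph with $m$ vertices, where $m$ is large in terms of $k$. Form the $(k,2,m)$-system whose alphabet is the vertex set and whose allowed pairs are the adjacent ones. It has a solution exactly when the graph has a $k$-clique.

Let $n$ be the power of two in $[m^2,2m^2)$. Apply Lemma 5 with $\delta=1/(5k)$ and $\beta=\varepsilon(n)/k$, which is allowed because $\varepsilon\ge n^{-o(1)}$. The secrets are the rows, and the $km$ literals are assigned to distinct columns. A secret rejects a literal if the corresponding entry is one. Construct the instance of Lemma 4.

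1. **If the graph has a $k$-clique, then $\theta^*\ge1-\varepsilon$.**

   At most $k\beta n=\varepsilon n$ secrets reject a literal of a fixed solution. The others form a feasible set by Lemma 4(a).

2. **If the graph has no $k$-clique, then $\theta^*\le2Ck\log n/(\varepsilon n)$.**

   Put $t=\lceil Ck\log n/\varepsilon\rceil$. By Lemma 5(b), every set $T$ of $t$ secrets has $|V(T)|<n^\delta$. For large $m$,
   $$k|V(T)|^2\le k(2m^2)^{2/(5k)}\le m^{1/k}.$$
   Lemma 4(b) gives $\theta^*\le t/n$.

Once $g(n)>2Ck$, the confidence of the returned scheme tells the two cases apart. The finitely many smaller graphs are solved directly. The total time is $O(m^c)$ with $c$ independent of $k$, which contradicts (H). The claim about approximation ratios is the case $\varepsilon=1/4$. □

## C NP-Hardness for Nearly Perfect Instances

We first prove a counterpart of Lemma 3 for two reports.

**Lemma 6.** *Given a monotone AND-OR-AND formula $\Phi$ and veto sets $K_1,\dots,K_n$, one can construct in polynomial time an instance with $|X|=2$ and equiprobable secrets such that:*

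*(a) if $A(I)$ satisfies $\Phi$, then $I$ is feasible;*

*(b) if $I$ is feasible and $|I|>|\Phi|^2$, then $A(T)$ satisfies $\Phi$ for some $T\subseteq I$ with $|T|\ge|I|-|\Phi|^2$.*

*Proof.* Introduce real unknowns $v_0$ and $\tau$, and an unknown $v_{h,z}$ for each term. Let $E_1,\dots,E_J$, with $J\le|\Phi|$, list the following linear forms:

- the form $\tau$;
- the form $v_0-\sum_zv_{h,z}$ for each $h$;
- the form $v_{h,z}$ for each term.

Secret $s$ *uses* all forms of the first two kinds. It uses $v_{h,z}$ if that term contains a variable of $K_s$. Put $\Lambda=5J^2$ and
$$\ell_s=\sum_{j:\ s\text{ uses }E_j}\Lambda^{sj}E_j.$$
The constraints of secret $s$ will be
$$\ell_s+v_0>0,\qquad\ell_s-v_0<0.\tag{3}$$

In both forms the coefficient of $\tau$ is at least 1. Make the invertible substitution $\tau=\tau'+M(v_0+\sum_{h,z}v_{h,z})$, where $M$ exceeds the absolute value of every coefficient in (3), for every $s$. All coefficients become positive. Let $\Omega$ index the new unknowns. Let $\vec p_{1,s}$ and $\vec p_{2,s}$ be the two coefficient vectors, each scaled to have sum $1/(2n)$. With $\vec u_1-\vec u_2$ as the vector of new unknowns, (1) is exactly (3). All numbers have polynomial length.

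For (a), choose for each $h$ a term satisfied by $A(I)$. Set $v_0$ and the unknowns of the chosen terms to 1, and set the other original unknowns to 0. Then $\ell_s=0$ for every $s\in I$, so (3) holds.

For (b), fix values satisfying (3) for all $s\in I$, scaled so that $v_0=1$. Call $s$ *exceptional* if, for some $j<j'$ with $E_j$ and $E_{j'}$ nonzero,
$$\frac1{2J}\le\frac{\Lambda^{sj'}|E_{j'}|}{\Lambda^{sj}|E_j|}\le2J.$$
Increasing $s$ by one multiplies this ratio by at least $\Lambda>4J^2$. Each pair $j<j'$ therefore makes at most one secret exceptional. Let $T$ consist of the other members of $I$, so that $|T|\ge|I|-|\Phi|^2>0$.

For $s\in T$, the summand of $\ell_s$ with largest absolute value is, in absolute value, at least $2J$ times each of the others. Since $|\ell_s|<1$, every summand has absolute value below 2. Thus $|E_j|<2/\Lambda<1/J$ for every form used by a member of $T$.

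If $A(T)$ failed a conjunct $\Psi_h$, each $v_{h,z}$ would be used by some member of $T$. This would give
$$1=v_0\le\Big|v_0-\sum_zv_{h,z}\Big|+\sum_z|v_{h,z}|<1,$$
a contradiction. □

*Proof of Proposition 3.* Decreasing $\gamma$ strengthens the claim, so assume it is rational. Take an instance $(\Phi,w)$ of Fact 2 with parameter $\gamma/2$, and assume that $R=|\Phi|$ is large. Let $n$ be the least power of two with $n\ge R^{30/\gamma}$, and put
$$\varepsilon=2^{-\lceil(\log n)^{1-\gamma}\rceil},\qquad\delta=\gamma/2,\qquad\beta=\varepsilon/w.$$
Then $\beta\ge n^{-\gamma/30-o(1)}\ge n^{-\delta/7}$, so Lemma 5 applies.

This time the secrets are the columns, and the variables are assigned to distinct rows. A secret vetoes a variable if the corresponding entry is one. Apply Lemma 3 with equiprobable secrets to get $|\Omega|=3$, or Lemma 6 to get $|X|=2$.

If a set of at most $w$ variables satisfies $\Phi$, then at most $w\beta n=\varepsilon n$ secrets veto one of them. Hence $\theta^*\ge1-\varepsilon$.

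In the other case, every set $T$ of at least $n^{\gamma/2}$ secrets has
$$|A(T)|<Cw\log n/\varepsilon\le w\,2^{(\log R)^{1-\gamma/2}},$$
because $\log n=O(\log R)$. So $A(T)$ does not satisfy $\Phi$. By part (b) of either lemma, every feasible set has size at most $n^{\gamma/2}+R^2\le n^\gamma$. □

## D Computational Hardness in Exponential Time

*Proof of Proposition 4(a).* Suppose an $r$-approximation runs in time $O(\exp((1-\gamma)n/(er))N^c)$, with $c\ge1$. We may take $\gamma$ rational. Fix a rational $\eta\in(0,1)$ with
$$(1-\gamma)\frac{1+\eta}{1-\eta}\le1-\frac\gamma2.$$
Given $d\ge3$, fix $k\ge d$ with $c\,c_0d/k\le\gamma/8$.

Take a $d$-CNF formula on $\nu$ variables, padded so that $k$ divides $\nu$. Split the variables into $k$ equal blocks, and put $m=2^{\nu/k}$. For each set $B$ of $d$ blocks, allow the assignments that satisfy all clauses lying within those blocks. This $(k,d,m)$-system has a solution exactly when the formula is satisfiable.

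Put $t=\lceil(1+\eta)\nu\ln2\rceil$, and let $n$ be the least positive integer with
$$(1-\eta)\frac n{e\,r(n)}>t.\tag{4}$$
Since $r$ is nondecreasing and at least 1, the ratio $n/r(n)$ grows by at most 1 when $n$ grows by 1. Hence $n/(er)\le t/(1-\eta)+1$. Also $n>t$ and $\log n=o(n/r)$. So $n=2^{o(\nu)}$, and $n$ can be found in time $2^{o(\nu)}$.

Let each of $n$ secrets reject each literal independently with probability $1-e^{-1/k}$. Rounding this probability to $\nu$ bits changes the joint distribution by $o(1)$. Construct the instance of Lemma 4.

1. **The formula is satisfiable.**

   Each secret spares all $k$ literals of a fixed solution with probability $1/e$, independently of the other secrets. So $\theta^*\ge(1-\eta)/e$ with probability $1-o(1)$. By (4), an $r$-approximation is then proper for more than $t$ secrets.

2. **The formula is unsatisfiable.**

   A given set of $t$ secrets spares a given set of $\nu$ literals with probability $e^{-t\nu/k}\le m^{-(1+\eta)\nu}$. The probability that this happens for some such pair of sets is at most
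   $$n^t(km)^\nu m^{-(1+\eta)\nu}=2^{o(\nu^2)-\eta\nu^2/k}=o(1).$$
   Otherwise $|V(T)|<\nu$ for every set $T$ of $t$ secrets. Since $k\nu^2\le m^{1/k}$ for large $\nu$, Lemma 4(b) shows that no scheme is proper for more than $t$ secrets.

We can thus decide satisfiability with bounded error. The construction time and the input length $N$ are at most $2^{c_0d\nu/k+o(\nu)}$. The total time is at most
$$2^{(1-\gamma/2)\nu+\gamma\nu/8+o(\nu)}=O\big(2^{(1-\gamma/4)\nu}\big).$$
This holds for every $d$, which contradicts randomized SETH. □

*Proof of Proposition 4(b).* Take a Hitting Set instance on $[n]$ with at least one set and no empty set. Let $\Phi$ consist of one term whose clauses are the given sets, over the variables $Y=[n]$. Secret $i\in[n]$ has probability $1/(3n)$ and vetoes only $i$. An extra secret $0$ has probability $2/3$ and vetoes nothing.

Apply Lemma 3, using $a=0$ in part (b). A set $I$ that contains $0$ is feasible exactly when $[n]\setminus I$ is a hitting set. In particular $\{0\}$ is feasible, so every optimal set contains $0$. An optimal scheme therefore yields a minimum hitting set. For sets of bounded size, the instance has $n+1$ secrets and length polynomial in $n$. Fact 3 completes the proof. □
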